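# The Smallest Matrix Inequalities That Convexify a Two-Term Disjunction on the Positive Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider disjunctions $\langle C_1,X\rangle\ge c_1\vee\langle C_2,X\rangle\ge c_2$ on the positive semidefinite cone. We assume that the terms are strictly feasible and not nested, that the right-hand sides are normalized, and that the closed convex hull is not the whole cone. Yıldız and Kılınç-Karzan described this hull by a family of convex inequalities and put the members of rank two in second-order conic form. We determine the least size of the linear matrix inequalities that must be added to $X\succeq0$ to obtain the hull, allowing any finite number of inequalities and auxiliary variables. If $\max\{x^\top C_1x,x^\top C_2x\}$ does not take both signs, this size is $\operatorname{rank}(C_2-C_1)$, and one member of the family suffices. Otherwise the size is $r=\operatorname{rank}[C_1\ C_2]$, apart from an explicit class with $r\le3$ where it is $r-1$, and for $r\ge3$ no finite subfamily suffices. For split disjunctions of rank at least three that cut off the origin, smaller matrix inequalities give no constant-factor approximation of the hull.

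## 1 Introduction

Let $\mathbb S^n_+$ be the cone of real positive semidefinite $n\times n$ matrices. A two-term disjunction on this cone defines the sets
$$\mathbb C_i:=\{X\in\mathbb S^n_+:\ \langle C_i,X\rangle\ge c_i\},\quad i\in\{1,2\},\qquad \mathbb H:=\overline{\operatorname{conv}}(\mathbb C_1\cup\mathbb C_2).$$
Such sets arise from integrality and complementarity constraints in semidefinite programs. The constraint $X\succeq0$ is already present in these programs, so the cost of convexification lies in what must be added to it. In this paper we determine the size of the linear matrix inequalities (LMIs) that have to be added.

Disjunctive inequalities originate with Balas [2]. Kılınç-Karzan [9] studied their minimality in the conic setting, and two-term disjunctions on the second-order cone were treated in [10, 4]. The closest work is that of Yıldız and Kılınç-Karzan [14]. They describe $\mathbb H$ by a family of nuclear norm inequalities [14, Theorem 4.4] and give sufficient conditions for one member to be enough. When the matrix defining a member has one positive and one negative eigenvalue, they express that member by an LMI of size two [14, Theorem 4.12]. For the other members they propose second-order conic relaxations. They leave open whether these members have exact descriptions of similar simplicity, and they suggest cross-sections of the cone for future study.

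Theorem 2.3 below gives the optimal LMI size for every disjunction in their setup, after a normalization of the right-hand sides. When $\operatorname{rank}[C_1\ C_2]\ge3$, it also says exactly when one inequality suffices, and it shows that otherwise infinitely many are needed. The theorem extends to cross-sections $\langle E,X\rangle=1$ with $E\succeq0$. The general upper bounds follow readily from the formulation of Balas, and the sufficiency of one inequality largely overlaps with [14, Lemma 2.2]. Our main contributions are the matching lower bounds, the necessity statement, and the treatment of the exceptional class.

The lower bounds use the factorization method of Gouveia, Parrilo and Thomas [7] and the Ramsey argument of Fawzi [6] and Averkov [1]; see also [11]. Those works bound the LMI size needed for a given set. Here $X\succeq0$ is free of charge, so we need a bound for every convex set that meets $\mathbb S^n_+$ in $\mathbb H$. We obtain it by finding linear inequalities that all these sets satisfy.

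Section 2 fixes the setup and states the main result. Section 3 proves the upper bounds. Section 4 develops the tools for the lower bounds, and Section 5 completes the proof. Section 6 treats approximation and cross-sections.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write
$$q_i(x):=x^\top C_ix,\qquad m:=\max\{q_1,q_2\},\qquad r:=\operatorname{rank}[C_1\ C_2].$$
The *inertia* $(n_+,n_-)$ of a symmetric matrix $R$ counts its positive and negative eigenvalues. A vector $x$ is *positive*, *negative* or *null* for $R$ according to the sign of $x^\top Rx$. After changing the sign of one of them, two negative vectors are joined by a segment of negative vectors; the same holds for positive vectors. We write $u\parallel v$ for linear dependence. By a theorem of Dines [5], the range of $(q_1,q_2)$ is a convex cone, so it equals $\{(\langle C_1,X\rangle,\langle C_2,X\rangle):X\succeq0\}$.

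The *degree* of a convex set is the least $k\ge1$ such that the set is a projection of the solution set of finitely many LMIs of size at most $k$. This is the semidefinite extension degree of [1]. Degree one means polyhedral, and degree at most two means second-order cone representable. An *exact cut* is a convex set $\mathbb G$ of finite degree with $\mathbb G\cap\mathbb S^n_+=\mathbb H$. We let $\kappa$ be the least degree of an exact cut.

### 2.2 The Basic Setup

The first condition is the setup of [14].

**Condition 2.1.** We have $c_1,c_2\in\{0,\pm1\}$, each $\mathbb C_i$ contains a positive definite matrix, and neither set contains the other.

**Condition 2.2.** We have $\mathbb H\ne\mathbb S^n_+$, and $c_1=1$ if and only if $c_2=1$.

The second condition removes only trivial cases. If $c_1=1$ and $c_2\le0$, then $0\in\mathbb C_2$, so replacing $c_1$ by $0$ does not change $\mathbb H$. If the terms then become nested, one linear inequality describes $\mathbb H$.

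By the theorem of Dines, the last two requirements of Condition 2.1 amount to the existence of $z_1,z_2$ with
$$q_i(z_i)>c_i,\qquad q_j(z_i)<c_j\quad(j\ne i).\tag{1}$$

### 2.3 Known Descriptions of the Hull

The formulation of Balas reads
$$\mathbb H=\{X_1+X_2:\ X_i\succeq0,\ \langle C_i,X_i\rangle\ge t_ic_i,\ t_i\ge0,\ t_1+t_2=1\}.\tag{2}$$
The right-hand side is closed because $0\preceq X_i\preceq X_1+X_2$. We identify the inequality $\langle M,X\rangle\ge\nu$ with the pair $(M,\nu)$. By conic duality, it is valid for $\mathbb H$ if and only if
$$M\succeq\gamma_iC_i\quad\text{and}\quad\gamma_ic_i\ge\nu\quad(i=1,2)\qquad\text{for some }\gamma_1,\gamma_2\ge0.\tag{3}$$

For $\beta>0$ put
$$\beta_1:=1,\qquad\beta_2:=\beta,\qquad R_\beta:=\beta C_2-C_1,\qquad\nu_\beta:=\min\{c_1,\beta c_2\}.$$
Interchanging the terms replaces $\beta$ by $1/\beta$ and $R_\beta$ by a negative multiple. By [14, Section 2.2, Proposition 3.2 and Lemma 4.3], we have $\mathbb H=\bigcap_{\beta>0}\mathbb T_\beta$, where
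$$\begin{aligned}\mathbb T_\beta&:=\{X\succeq0:\ \|\lambda(X^{1/2}R_\beta X^{1/2})\|_1\ge2\nu_\beta-\langle C_1+\beta C_2,X\rangle\}\\&\phantom{:}=\{X_1+X_2:\ X_i\succeq0,\ \langle C_1,X_1\rangle+\beta\langle C_2,X_2\rangle\ge\nu_\beta\}\end{aligned}\tag{4}$$
and $\lambda$ denotes the vector of eigenvalues.

The matrices of $\mathbb S^n_+$ with range in a subspace $W$ form a face. By (2), $\mathbb H$ meets this face in the hull of the disjunction restricted to $W$. Thus *restriction to a subspace does not increase $\kappa$*.

### 2.4 The Main Result

**Theorem 2.3.** *Suppose Conditions 2.1 and 2.2 hold.*

*i. If $m$ does not take both a positive and a negative value, then $\mathbb H=\mathbb T_1$ and $\kappa=\operatorname{rank}(C_2-C_1)$.*

*ii. If $m$ takes both signs, then $\kappa=r$, except when*
$$c_1=c_2=0,\qquad\operatorname{rank}C_1=\operatorname{rank}C_2=2,\qquad r\le3,\tag{5}$$
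*in which case $\kappa=r-1$.*

*iii. If $m$ takes both signs and $r\ge3$, then $\mathbb H$ is not the intersection of finitely many sets $\mathbb T_\beta$.*

In particular, for $r\ge4$ a second-order conic exact cut exists only if $\mathbb H=\mathbb T_1$ and $C_2-C_1$ has rank two. This is a converse to [14, Theorem 4.12].

## 3 Exact Cuts of Small Degree

### 3.1 General Disjunctions

**Lemma 3.1.** *If $X\succeq0$ and $0\preceq Y\preceq P^\top XP$, then $Y=P^\top ZP$ for some $0\preceq Z\preceq X$.*

*Proof.* Let $B=X^{1/2}P$, let $B^+$ be its pseudoinverse, and put $E=(B^+)^\top YB^+$. Then $0\preceq E\preceq I$ and $B^\top EB=Y$. Take $Z=X^{1/2}EX^{1/2}$. □

Let the columns of $P$ be an orthonormal basis of the range of $[C_1\ C_2]$. By (2) and Lemma 3.1, a matrix $X\succeq0$ lies in $\mathbb H$ if and only if $P^\top XP$ lies in the hull of the disjunction restricted to that range. Hence $\kappa\le r$, and *we may assume $n=r$ in parts ii and iii of Theorem 2.3*.

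The next result extends the conic form in [14, Theorem 4.12] to every inertia.

**Proposition 3.2.** *Write $R_\beta=PJP^\top$, where $P$ has full column rank and $J=\operatorname{diag}(I_{n_+},-I_{n_-})$. A matrix $X\succeq0$ lies in $\mathbb T_\beta$ if and only if there is $Y$ with*
$$0\preceq Y\preceq P^\top XP,\qquad\langle C_1,X\rangle+\langle J,Y\rangle\ge\nu_\beta.$$
*If $n_+=1$, this holds if and only if $P^\top XP\succeq(z-\langle C_1,X\rangle)J$ for some scalar $z\ge\nu_\beta$.*

*Proof.* The first claim follows from (4) and Lemma 3.1. Let $n_+=1$ and $\hat X=P^\top XP$. The maximum $\ell(\hat X)$ of $\langle J,Y\rangle$ is the sum of the positive eigenvalues of $\hat X^{1/2}J\hat X^{1/2}$. For $\hat X\succ0$ there is exactly one such eigenvalue, and $\hat X\succeq sJ$ is equivalent to $I\succeq s(\hat X^{1/2}J\hat X^{1/2})^{-1}$. Hence $\ell(\hat X)=\max\{s:\hat X\succeq sJ\}$. Applying this to $\hat X+\epsilon I$ and letting $\epsilon\downarrow0$ gives the same identity for singular $\hat X$. □

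**Proposition 3.3.** *If $m$ does not take both signs, then $c_1=c_2=c\in\{\pm1\}$, $cm\ge0$, and $\mathbb H=\mathbb T_1$.*

*Proof.* If $m\le0$, then (1) gives $c_1=c_2=-1$. If $m\ge0$ and $c_1,c_2\le0$, then $\mathbb H$ contains every $xx^\top$, contrary to Condition 2.2. This proves the first two claims.

Let $X\in\mathbb T_1$. By (4), we can write $X=\sum_jx_jx_j^\top$ with $\sum_jm(x_j)\ge c$. Group the summands into $X_1$ and $X_2$ according to which $q_i$ attains $m(x_j)$. The numbers $a_i=\langle C_i,X_i\rangle$ satisfy $ca_i\ge0$ and $a_1+a_2\ge c$. Then (2) holds with $t_1=a_1/(a_1+a_2)$ if $c=1$, and with $t_1=-a_1$ if $c=-1$. □

### 3.2 The Exceptional Disjunctions

**Proposition 3.4.** *If (5) holds, then $\kappa\le r-1$.*

*Proof.* Assume $n=r$. By (1), each $q_i$ is indefinite, so it is a product of two linear forms. The set $\{m<0\}$ is therefore a disjoint union of at most two sets $\pm\Pi:=\Pi\cup-\Pi$. Each $\Pi$ is an open cone defined by the signs of these four forms, and it contains no line.

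By (3) and the S-lemma, $(M,0)$ is valid for $\mathbb H$ exactly when all negative vectors of $M$ lie in $\{m<0\}$. Thus $\mathbb H$ is the conic hull of $\{xx^\top:m(x)\ge0\}$, which is closed. The negative vectors of a valid $M$ lie in a single set $\pm\Pi$, by connectedness.

Fix $\Pi$, and let $\mathcal M$ be the closed pointed cone of forms that are nonnegative outside $\pm\Pi$. It suffices to find finitely many convex cones of degree at most $n-1$ with two properties. Each contains $xx^\top$ for all $x\notin\pm\Pi$. Each extreme $M\in\mathcal M$ with $M\not\succeq0$ is nonnegative on one of them. For $n=2$ we have $\pm\Pi=\{x:x^\top Dx<0\}$ for some $D$, and the half-space $\langle D,X\rangle\ge0$ works by the S-lemma.

Let $n=3$, and let $M\not\succeq0$ be extreme. It is nonsingular because $\Pi$ contains no line, and it is positive semidefinite on the zero planes of the four forms. Suppose it is singular on at most two distinct such planes. Preserving the kernels of these restrictions imposes at most four linear conditions on a perturbation. Hence some $D\nparallel M$ keeps $M\pm\epsilon D$ positive semidefinite on all the planes. By connectedness $M\pm\epsilon D\in\mathcal M$ for small $\epsilon$, a contradiction.

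So the conic of $M$ is tangent to three of the planes, and their forms are independent. Use these forms as coordinates $\xi$, with $\xi>0$ on $\Pi$. The $2\times2$ principal minors of $M$ vanish, $M$ is nonsingular, and $M$ is negative somewhere on the positive orthant. This forces
$$M=M_\alpha,\qquad M_\alpha(\xi):=\sum_j\alpha_j^2\xi_j^2-2\sum_{j<l}\alpha_j\alpha_l\xi_j\xi_l,\qquad\alpha>0.$$

The fourth form, signed to be positive on $\Pi$, is nonnegative at the three tangency points. So either it has no negative coefficient, or it equals $\xi_1+\xi_2-\xi_3$ after permuting and scaling the coordinates. In the latter case, evaluating it at the zero $(\alpha_1,\alpha_2,(\alpha_1+\alpha_2)^2/\alpha_3)$ of $M_\alpha$ gives $\alpha_3\ge\alpha_1+\alpha_2$. Let $L$ consist of the linear forms $\alpha_1,\alpha_2,\alpha_3$, together with $\alpha_3-\alpha_1-\alpha_2$ in the latter case.

Consider the matrices $X$ for which the quadratic form $\alpha\mapsto\langle M_\alpha,X\rangle$ is a sum of

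- positive semidefinite forms that each involve two of the $\alpha_j$, and
- nonnegative multiples of products of two members of $L$.

They form a convex cone of degree at most two. This cone depends only on the three planes, and $M$ is nonnegative on it. It remains to see that it contains $\xi\xi^\top$ for $\xi\notin\pm\Pi$.

If neither $\xi$ nor $-\xi$ has all entries positive, then at most one product $\xi_j\xi_l$ with $j<l$ is positive. So $M_\alpha(\xi)$ is a square $(\alpha_j\xi_j-\alpha_l\xi_l)^2$ plus monomials in $\alpha$ with nonnegative coefficients. Otherwise we are in the latter case above, and we may assume $\xi>0$ and $\xi_3\ge\xi_1+\xi_2$. Then
$$M_\alpha(\xi)=(\alpha_1\xi_2-\alpha_2\xi_1)^2+h\,(h+2\alpha_1\xi_2+2\alpha_2\xi_1),$$
where $h=(\alpha_3-\alpha_1-\alpha_2)\xi_3+(\alpha_1+\alpha_2)(\xi_3-\xi_1-\xi_2)$ is a nonnegative combination of members of $L$. □

## 4 Tools for Lower Bounds

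In this section and the next, $\mathbb G$ is an exact cut of degree $k$, and $\mathbb G^\circ$ is the closed cone of inequalities valid for $\mathbb G$. We call $u\ne0$ *forced* if $(uu^\top,0)\in\mathbb G^\circ$. When $\beta$ is fixed we write $R=R_\beta$.

### 4.1 Inequalities That Every Exact Cut Satisfies

Since $\mathbb G$ contains a positive definite matrix, Lagrange duality gives
$$(M,\nu)\text{ is valid for }\mathbb G\cap\mathbb S^n_+\ \Longrightarrow\ (M',\nu)\in\mathbb G^\circ\text{ for some }M'\preceq M.\tag{6}$$
Thus inequalities that are minimal in the sense of [9] belong to $\mathbb G^\circ$. We certify minimality by means of contacts.

Given $\beta$, a vector $x$ is a *contact* of term $i$ in either of two cases:

- It is *asymptotic* if $q_i(x)=0$ and $C_ix\ne0$.
- It is *finite* if $c_iq_i(x)>0$ and $\beta_ic_i=\nu_\beta$.

In both cases $C_ix\neq0$, and there is $t\ge0$ with $q_i(x)=tc_i$ and $\beta_iq_i(x)=t\nu_\beta$. A *chord* is a pair $(x_1,x_2)$ of contacts of terms 1 and 2 with
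$$x_1^\top Rx_1<0<x_2^\top Rx_2,\qquad x_1^\top Rx_2=0.$$

**Lemma 4.1.** *Let $M=\beta_iC_i+A$, where $A\succeq0$ annihilates a contact $x$ of term $i$. If $M'\preceq M$ and $(M',\nu_\beta)$ is valid for $\mathbb H$, then $M-M'\preceq A$.*

*Proof.* By (3), $M'=\gamma_iC_i+A'$ with $A'\succeq0$ and $\gamma_ic_i\ge\nu_\beta$. Then
$$t\nu_\beta=x^\top Mx\ge x^\top M'x=t\gamma_ic_i+x^\top A'x\ge t\nu_\beta.$$
Hence $(M-M')x=0$ and $A'x=0$. It follows that $\beta_iC_ix=\gamma_iC_ix$, so $\gamma_i=\beta_i$ and $M-M'=A-A'$. □

An *$R$-basis* is a basis of $\mathbb R^n$ whose members are pairwise orthogonal with respect to $R$. It defines
$$A_1:=\sum_{e\text{ positive}}\frac{Ree^\top R}{e^\top Re},\qquad A_2:=\sum_{e\text{ negative}}\frac{Ree^\top R}{|e^\top Re|},\qquad M:=C_1+A_1=\beta C_2+A_2.\tag{7}$$
The matrices $M$ are minimal upper bounds of $C_1$ and $\beta C_2$; such bounds were parametrized by Stott [13]. We call the basis *pinned* if it contains a contact of term 1 that is not positive and a contact of term 2 that is not negative. The two contacts may coincide.

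**Lemma 4.2.** *For a pinned $R$-basis, $(M,\nu_\beta)\in\mathbb G^\circ$.*

*Proof.* The inequality is valid for $\mathbb H$ by (3). Take $M'$ from (6). Lemma 4.1 gives $0\preceq M-M'\preceq A_i$ for both $i$. Every basis vector is annihilated by $A_1$ or by $A_2$, so $M'=M$. □

We record a special case. Suppose $R$ has inertia $(1,n-1)$, $x_2$ is a positive contact of term 2, and $C_1$ is indefinite on $(Rx_2)^\perp$. This hyperplane then contains a negative asymptotic contact of term 1. Hence
$$\Big(C_1+\frac{Rx_2x_2^\top R}{x_2^\top Rx_2},\ \nu_\beta\Big)\in\mathbb G^\circ.\tag{8}$$

**Lemma 4.3.** *Let $y$ be null for $R$ with $u:=Ry\ne0$. Then $u$ is forced in each of the following cases.*

*a. $u$ is orthogonal to both vectors of a chord.*

*b. $y$ is a finite contact of term 2, and $u$ is orthogonal to a negative contact of term 1.*

*c. $\ker R$ contains a vector that is a contact of both terms.*

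*d. $\beta=1$, $c_1=c_2=c\ne0$, and $cm\ge0$.*

*Proof.* Choose a null $y'$ with $y^\top Ry'=1$. In cases a and b, choose it $R$-orthogonal to the given non-null contacts. In case d, choose it so that neither $q_i$ vanishes identically on $\operatorname{span}(y,y')$.

The vectors $v_s^\pm=sy\pm y'/s$ are $R$-orthogonal and satisfy $(v^\pm_s)^\top Rv^\pm_s=\pm2$. Complete them to an $R$-basis by vectors that do not depend on $s$. Include among these the given contacts other than $y$.

This basis is pinned for large $s$. In case b, $v_s^+$ is a finite contact of term 2. In case d, $q_2(v_s^+)=m(v_s^+)$ and $q_1(v_s^-)=m(v_s^-)$ are nonzero for large $s$, so both vectors are finite contacts. The resulting matrices $M_s$ satisfy $2M_s/s^2\to uu^\top$, and $\mathbb G^\circ$ is a closed cone. □

### 4.2 An Obstruction to Small Degree

Call $x\neq0$ *admissible* if $q_i(x)\ge tc_i$ for some $i$ and some $t\ge0$. For such a pair $(x,t)$, (3) shows that the *slack* $x^\top Mx-t\nu$ is nonnegative on $\mathbb G^\circ$. The next lemma is a form of the factorization theorem of [7].

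**Lemma 4.4.** *The cone $\mathbb G^\circ$ has degree at most $k$. Moreover, there are maps $\phi,\psi$ into a finite product of semidefinite cones of size at most $k$ with*
$$x^\top Mx-t\nu=\langle\phi(M,\nu),\psi(x,t)\rangle$$
*for all $(M,\nu)\in\mathbb G^\circ$ and all such pairs $(x,t)$.*

*Proof.* Write $\mathbb G=\pi(\mathcal K\cap\mathcal L)$, where $\mathcal K$ is such a product, $\mathcal L$ is an affine space, and $\pi$ is linear. After passing to a face of $\mathcal K$, we may assume that $\mathcal L$ meets its interior. By duality, an affine function $f$ is nonnegative on $\mathbb G$ exactly when $f\circ\pi=\langle A,\cdot\rangle+a_0$ on $\mathcal L$ for some $A\in\mathcal K$ and $a_0\ge0$. This proves the first claim. The same argument, applied to $\mathbb G^\circ$ and the slack functions, proves the second. □

We say that $U,V\subset\mathbb R^n\setminus\{0\}$ form a *$k$-pair* if $(u^\top v)^2=\langle\phi(u),\psi(v)\rangle$ on $U\times V$ for maps into such a product. The notion is symmetric and unaffected by scaling, so we regard $U$ and $V$ as cones. By Lemma 4.4, the forced vectors and the admissible vectors form a $k$-pair.

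A semialgebraic cone is *thick* if it cannot be covered by finitely many hyperplanes and a semialgebraic set of dimension two. For $n\ge3$, a nonempty open cone is thick. We use two further sufficient conditions.

- **(T1)** We have $n\ge4$, and the cone contains an open piece of the smooth part of an indefinite quadric cone of rank at least three.
- **(T2)** The cone contains Zariski dense subsets of infinitely many distinct irreducible varieties of dimension at least two, and each hyperplane contains only finitely many of these varieties.

For (T2), a cover would place infinitely many of the varieties inside one algebraic set of dimension two, which is impossible.

**Lemma 4.5.** *Let $U,V$ form a $k$-pair. Then $k\ge n$ in each of the following cases.*

*a. $V$ is open, $U$ is thick (or $n=2$ and $U$ is open and nonempty), and each $u\in U$ is orthogonal to some $v\in V$.*

*b. $n=3$, $V$ contains an arc of a nonsingular conic $v^\top Cv=0$, and $U$ contains $Cv$ for each $v$ in this arc.*

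*Proof.* (a) We first find arbitrarily large finite sets $S\subset U$ in which any $n$ vectors are independent and any $n-1$ have a common normal in $V$. This is immediate for $n=2$, so let $n\ge3$.

Decompose the projectivization of $U$ into finitely many connected Nash manifolds [3]. By thickness, one of them, $\Sigma$, has dimension $d\ge2$ and lies in no hyperplane. Its complex Zariski closure is irreducible of dimension $d$.

We use Bertini's theorem in the following form [8, Lecture 18]. If an irreducible complex projective variety of dimension at least two lies in no hyperplane, then its section by a general hyperplane is irreducible and spans that hyperplane.

The vectors $v\in V$ for which $v^\perp$ meets $\Sigma$ transversally at some point form an open set. This set is nonempty, as one sees by taking $u\in\Sigma$ and perturbing its normal $v$ within $u^\perp$. Choose a general $v$ in this set. Then $\Sigma\cap v^\perp$ contains a real manifold of dimension $d-1$, so it is Zariski dense in the irreducible section. It is therefore not covered by finitely many proper subspaces of $v^\perp$.

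Choose arbitrarily many points in it, any $n-1$ of them independent. By analyticity, no open piece of $\Sigma$ lies in a hyperplane. So a small perturbation within $\Sigma$ makes any $n$ of the points independent. The normals remain near $v$, hence in $V$.

We now follow Averkov [1]. Suppose $k<n$. For $T\subset S$, let $d_j(T)$ be the dimension of the sum of the ranges of the $j$-th blocks of $\phi(u)$, $u\in T$. By Ramsey's theorem, there are $u_1,\dots,u_n\in S$ on whose subsets every $d_j$ depends only on the cardinality.

Since $0=d_j(0)\le\dots\le d_j(n)\le k$, two consecutive values agree. Hence the range of $\phi_j(u_n)$ lies in the sum of the ranges of $\phi_j(u_1),\dots,\phi_j(u_{n-1})$. If $v\in V$ is orthogonal to $u_1,\dots,u_{n-1}$, then $\psi_j(v)$ annihilates this sum for every $j$. So $u_n^\top v=0$, contradicting independence.

(b) The argument is in the spirit of Scheiderer's local analysis [12]. Parametrize the arc so that $v(s)^\top Cv(t)$ is a nonzero multiple of $(s-t)^2$. If $k\le2$, we obtain
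$$(s-t)^4=\sum_j\langle\phi_j(s),\psi_j(t)\rangle$$
with positive semidefinite $2\times2$ blocks.

By Baire's theorem, there are $\delta>0$ and a set $T$, dense in a subinterval, with the following property. For each $j$, either $\phi_j=0$ on $T$, or $\psi_j=0$ on $T$, or both have trace at least $\delta$ on $T$. In the last case, setting $s=t$ shows that $\phi_j(t)$ and $\psi_j(t)$ have rank one and perpendicular ranges. The angle between the ranges of $\phi_j(s)$ and $\phi_j(t)$ is then $O((s-t)^2)$. Subdividing $[s,t]$ by points of $T$ shows that this angle is zero. Thus every summand vanishes on $T\times T$, a contradiction. □

Let $F$ be the set of forced vectors $u$ for which $u^\perp$ meets the interior of the admissible set. This interior contains $\{m>0\}$ and all finite contacts. The set $F$ is semialgebraic, and Lemma 4.5(a) gives
$$F\text{ is thick}\ \Longrightarrow\ k\ge n.\tag{9}$$

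### 4.3 Two Criteria

**Proposition 4.6.** *Suppose $R$ is negative definite on a hyperplane $u^\perp$ that contains a contact $x_1$ of term 1. Then $k\ge n$ if $n\geq2$ and $x_1$ is finite. The same holds if $x_1$ is asymptotic, some vector satisfies $q_1<0\le q_2$, and either*

*a. $n\ge4$ and $\operatorname{rank}C_1\ge3$, or*

*b. $n=3$, $C_1$ is nonsingular, and $u=C_1x_1$.*

*Proof.* The inequality $(C_1,\nu_\beta)$ is not valid for $\mathbb H$. For finite $x_1$ this follows from (1). In the other cases $\langle C_1,X\rangle$ is unbounded below on $\mathbb C_2$.

For $w$ near $u$, the form $R$ is negative definite on $w^\perp$, so $sww^\top\succeq R$ for large $s$. Then $(C_1+sww^\top,\nu_\beta)$ is valid for $\mathbb H$. If $w^\perp$ contains a contact of term 1, then (6) and Lemma 4.1 give
$$(C_1+s'ww^\top,\nu_\beta)\in\mathbb G^\circ\quad\text{for some }s'\ge0.$$
We have $s'>0$ by the first paragraph. The slack of this inequality at any contact $x$ of term 1 is $s'(w^\top x)^2$. So these vectors $w$ and the contacts of term 1 form a $k$-pair.

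If $x_1$ is finite, the contacts fill a neighborhood of $x_1$, and all $w$ near $u$ qualify. Apply Lemma 4.5(a).

In case a, tilt $u$ within $x_1^\perp$ so that $u\nparallel C_1x_1$. By the implicit function theorem, all $w$ near $u$ qualify. The contacts near $x_1$ are thick by (T1), and each is orthogonal to such a $w$. Apply Lemma 4.5(a) with the contacts as $U$.

In case b, apply Lemma 4.5(b) with $w=C_1x$, where $x$ runs through the contacts near $x_1$. □

If $R$ has inertia $(1,n-1)$, every negative vector lies in a hyperplane on which $R$ is negative definite.

Call a chord *regular* if both contacts are asymptotic, $x_1^\top C_1x_2\ne0$, and at least one of $C_1x_1\nparallel Rx_2$ and $C_2x_2\nparallel Rx_1$ holds.

**Proposition 4.7.** *If $R$ is nonsingular with $n_+,n_-\ge2$ and there is a regular chord, then $k\ge n$.*

*Proof.* By symmetry assume $C_2x_2\nparallel Rx_1$. The $R$-orthogonal complement of $\{x_1,x_2\}$ contains at least two null lines. The plane $\operatorname{span}(C_2x_2,Rx_1)$ meets $x_1^\perp$ in only one line. So the complement contains a null $y$ for which $C_2x_2$, $Rx_1$ and $Ry$ are independent. Also $Ry\nparallel C_1x_1$, because $x_2^\top Ry=0\ne x_2^\top C_1x_1$.

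Let $y'$ be a null vector near $y$, and put $u'=Ry'$. The implicit function theorem gives an asymptotic contact $x_1'\perp u'$ near $x_1$. It then gives an asymptotic contact $x_2'$ near $x_2$ that is orthogonal to $u'$ and $Rx_1'$. By Lemma 4.3(a), $u'$ is forced. Moreover, $q_1$ takes positive values on $u'^\perp$ near $x_1'$. So $F$ is thick by (T1), and (9) applies. □

## 5 Proof of the Main Result

### 5.1 The Case of a Single Inequality

*Proof of Theorem 2.3(i).* Propositions 3.2 and 3.3 give $\mathbb H=\mathbb T_1$ and the upper bound. Let $\beta=1$. By (1), $z_1$ is negative and $z_2$ is positive for $R$. Hence some complement of $\ker R$ contains both vectors. Restrict to this complement, so that $R$ is nonsingular and $n=\operatorname{rank}(C_2-C_1)$.

Since $cm\ge0$, every nonzero vector is admissible. By Lemma 4.3(d), $Ry$ is forced for every null $y\ne0$. For $n\ge4$, use (T1) and (9). For $n=3$, use Lemma 4.5(b). For $n=2$, a generic negative vector is a finite contact of term 1, and Proposition 4.6 applies. □

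### 5.2 Contacts When the Sign Changes

For the rest of this section, $m$ takes both signs and $n=r$. The matrices $C_1,C_2$ are not proportional: a positive ratio would make the terms nested, and a negative ratio would give $m\ge0$.

The range of $(q_1,q_2)$ is a convex cone that lies in no line. It meets both $\{m<0\}$ and $\{m>0\}$. So it contains at least one of the sign patterns $(+,-)$ and $(-,+)$. Call the disjunction *crossing* if both occur. By (1), this is so when $c_1=c_2=0$.

Let $Q_i$ be the set of asymptotic contacts of term $i$ at which the other form is negative. For every $\beta$, the vectors of $Q_1$ are negative and those of $Q_2$ are positive for $R_\beta$.

If the pattern $(+,-)$ occurs, then $Q_1\ne\emptyset$. Indeed, join such a vector to a vector with $m<0$ by a segment on which $q_2<0$. Then $q_1$ has a simple zero on this segment. The same argument applies to $Q_2$.

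**Lemma 5.1.** *If the disjunction is crossing and $n\ge3$, then $Q_1\times Q_2$ contains a regular chord for each $\beta$ in some open interval.*

*Proof.* For $(x_1,x_2)\in Q_1\times Q_2$, put $\sigma=x_1^\top C_1x_2$ and $\tau=x_1^\top C_2x_2$. Suppose $\sigma$ vanished for all nearby choices of $x_1$. Comparing tangent hyperplanes would give $C_1x_1\parallel C_1x_2$, and then $q_1(x_2)\ne0$ would give $\sigma\ne0$. The same reasoning applies to $\tau$. So we may assume $\sigma\tau\ne0$.

Scale so that $q_2(x_1)=q_1(x_2)=-1$. If $\sigma\tau<0$, replace $x_1$ by $x_1+2\sigma x_2$. The new vector has $q_1=0$ and $q_2=4\sigma\tau-1<0$, and the replacement changes $(\sigma,\tau)$ into $(-\sigma,\tau)$. So we may assume $\sigma\tau>0$.

Each nearby pair is now a chord for $\beta=\sigma/\tau$. The differential of $\sigma/\tau$ on $Q_1\times Q_2$ vanishes exactly when $Rx_2\parallel C_1x_1$ and $Rx_1\parallel C_2x_2$. It therefore suffices to show that $\sigma/\tau$ is not locally constant.

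Suppose it is. Then $Q_1$ locally coincides with $W_1=(Rx_2)^\perp$, and $Q_2$ locally coincides with $W_2=(Rx_1)^\perp$. So $q_i$ vanishes on $W_i$, and the two hyperplanes are distinct and $R$-orthogonal. For $w\in W_1\cap W_2$ we obtain $Rw=0$. Hence $C_1w=\beta C_2w$ is orthogonal to both hyperplanes, and so it is zero. As $n=r$, this gives $w=0$, contradicting $n\ge3$. □

**Lemma 5.2.** *Suppose $(c_1,c_2)\ne(0,0)$. After possibly interchanging the terms, $Q_1\ne\emptyset$, and there are a vector $z$ and an open interval of values $\beta$ with*
$$\beta c_2<c_1,\qquad c_2q_2(z)>0,\qquad z^\top R_\beta z>0.$$
*If the disjunction is not crossing, then for these $\beta$ we have $c_2q_2(x)\ge0$ whenever $x^\top R_\beta x>0$.*

*Proof.* In the crossing case, label the terms so that $c_2\ne0$ and $\beta c_2<c_1$ on some bounded interval. Obtain $z$ by perturbing a vector of $Q_2$.

Otherwise, label the terms so that the pattern $(-,+)$ does not occur. By (1) and Condition 2.2, $c_2\ne0$. A positive multiple $z$ of a generic vector $z_2$ satisfying (1) has $q_2(z)=c_2$ and $q_1(z)<c_1$. Here we scale down if $c_2=1$. If $c_2=-1$, we have $-1<q_2(z_2)<0$ and we scale up. Take the values $\beta>0$ with $q_1(z)<\beta c_2<c_1$.

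On $\{x^\top R_\beta x=1\}$, the function $\beta q_2$ avoids $(0,1)$, since such a value would give $q_1<0<q_2$. This set is connected up to sign. So $q_2\le0$ throughout or $q_2>0$ throughout, and $z$ determines which. □

*Proof of Theorem 2.3(iii).* We claim that, for infinitely many $\beta$, there is a chord with $x_1^\top C_1x_2\ne0$. In the crossing case this follows from Lemma 5.1.

Otherwise fix $x_1\in Q_1$, and take $\beta$ from Lemma 5.2. The vectors $C_1x_1$ and $C_2x_1$ are independent. So the hyperplanes $(R_\beta x_1)^\perp$ are distinct from each other and from $(C_1x_1)^\perp$. The form $q_2$ vanishes on at most two of them. In any other one, a generic positive vector $x_2$ is a finite contact with $x_1^\top C_1x_2\neq0$. This proves the claim.

Suppose $\mathbb H=\bigcap_j\mathbb T_{\beta^j}$ for finitely many $\beta^j$. Take such a chord with $\beta$ different from all $\beta^j$. Extend it to an $R$-basis, and define $M$ by (7). Since $\mathbb H$ has interior points, duality and (4) give
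$$M=\sum_jM_j,\qquad M_j\succeq\gamma_j\beta^j_iC_i\quad(i=1,2),\qquad\gamma_j\ge0,\qquad\sum_j\gamma_j\nu_{\beta^j}\ge\nu_\beta.$$

The inequality $(M,\nu_\beta)$ has zero slack at $x_1$ and $x_2$. As in Lemma 4.1, it follows that $M_jx_i=\gamma_j\beta^j_iC_ix_i$. The symmetry of $M_j$ then gives $\gamma_jx_1^\top R_{\beta^j}x_2=0$. This forces $\gamma_j=0$, because $x_1^\top R_{\beta^j}x_2\ne0$ for $\beta^j\neq\beta$. Hence $C_1x_1=Mx_1=0$, a contradiction. □

### 5.3 The Lower Bound When the Sign Changes

*Proof of Theorem 2.3(ii).* By (3), every valid linear inequality is implied by a single $\mathbb T_\beta$. So part iii excludes polyhedral exact cuts when $r\ge3$. Together with Proposition 3.4, this settles the case (5). Assume that (5) fails. We show $k\ge n$ in four cases.

**Case 1: every $R_\beta$ is singular.** Let $\rho$ be the largest rank of $R_\beta$. We use only values of $\beta$ that attain it, which excludes finitely many.

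A vector $w\in\ker R_\beta\setminus\{0\}$ extends to a smooth solution of $R_\beta w(\beta)=0$. Differentiating gives $q_2(w)=0$, and hence $q_1(w)=0$. Also $C_1w=\beta C_2w\ne0$, since $n=r$. So $w$ is a contact of both terms.

For $\beta'\ne\beta$, the space $\ker R_{\beta'}$ consists of null vectors for $R_\beta$ and meets $\ker R_\beta$ trivially. Therefore
$$1\le n-\rho\le\min\{n_+,n_-\}\le\rho/2.$$
In particular, $R_\beta$ is indefinite and $n\ge3$. Note also that a hyperplane contains the range of $R_\beta$ for at most one $\beta$.

If $n\ge4$, then $\rho\ge3$. By Lemma 4.3(c), all nonzero vectors $u=R_\beta y$ with $y$ null are forced. They form a quadric cone of rank $\rho$ that spans the range of $R_\beta$. Unless $u\parallel C_1w$, the form $q_1$ takes positive values on $u^\perp$ near $w$. So $F$ is thick by (T2).

If $n=3$, both $C_i$ are singular and indefinite, so they have rank two. Since (5) fails, we may assume that $c_2\ne0$ and $\beta c_2\le c_1$ on an interval. Let $v$ be negative for $R_\beta$, and put $u=R_\beta v$. An $R_\beta$-basis containing $v$ and $w$ is pinned. By Lemma 4.2,
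$$\big(\beta C_2+uu^\top/|v^\top R_\beta v|,\ \nu_\beta\big)\in\mathbb G^\circ.$$
So these vectors $u$ form a $k$-pair with $V=\{c_2q_2>0\}$. Unless $u\parallel C_2w$, the plane $u^\perp$ meets $V$ near $w$. The remaining vectors $u$ fill open pieces of infinitely many planes. Now (T2) and Lemma 4.5(a) apply.

In the other cases, $R_\beta$ is nonsingular for all but finitely many $\beta$. We use the following fact twice.

> $(*)$ Suppose $C_2$ has inertia $(1,n-1)$, $x_2\in Q_2$, and $C_1$ is indefinite on $(C_2x_2)^\perp$. Then $C_2x\in F$ for all $x\in Q_2$ near $x_2$.

To see this, apply (8) to $x$ for large $\beta$, noting that $x^\top R_\beta x=-q_1(x)$. Then divide by $\beta^2$ and let $\beta\to\infty$.

**Case 2: the disjunction is crossing and $n\ge4$.** By Lemma 5.1, there is a regular chord with $R$ nonsingular. By Propositions 4.7 and 4.6(a) and symmetry, we may assume that $R$ has inertia $(1,n-1)$ and
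$$C_1=ab^\top+ba^\top$$
with $a,b$ independent. Note that $C_1$ is indefinite on $u^\perp$ whenever $u\notin\operatorname{span}(a,b)$.

On $a^\perp$ the forms $R$ and $\beta C_2$ agree. So $q_2$ is negative definite on a subspace of $a^\perp$ of dimension $n-2$. As $C_2$ is indefinite, its inertia is one of the following three.

*Inertia $(1,n-1)$.* A generic $x_2\in Q_2$ has $C_2x_2\notin\operatorname{span}(a,b)$. So $F$ is thick by $(*)$ and (T1).

*Inertia $(2,n-2)$.* Choose a new, large $\beta$ for which $R$ also has this inertia. Choose $x_2\in Q_2$ with $Rx_2\notin\operatorname{span}(a,b)$. Since $n-2\ge2$, the space $a^\perp\cap(Rx_2)^\perp$ contains a vector $x_1$ with $q_2(x_1)<0$. We can perturb it within this space so that $b^\top x_1\ne0$. Then $C_1x_1=(b^\top x_1)a\nparallel Rx_2$ and
$$x_1^\top C_1x_2=(b^\top x_1)(a^\top x_2)\ne0.$$
So $(x_1,x_2)$ is a regular chord, and Proposition 4.7 applies.

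*Inertia $(1,n-2)$.* Let $e$ span $\ker C_2$. Since $C_1e\ne0$, we may assume $a^\top e\ne0$. Then $C_2$ has inertia $(1,n-2)$ on $a^\perp$, so $Z=\{y\in a^\perp:q_2(y)=0\}$ is an irreducible quadric cone spanning $a^\perp$. A generic $y\in Z$ satisfies $b^\top y\ne0$ and
$$u:=Ry=\beta C_2y-(b^\top y)a\notin\operatorname{span}(a,b).$$
For small $\epsilon$ of the appropriate sign, $x_2=y+\epsilon e$ lies in $Q_2$. Multiply (8) by $x_2^\top Rx_2$ and let $\epsilon\to0$. This gives $u\in F$.

The same holds for all nearby values of $\beta$. The cones $R_\beta Z$ span distinct hyperplanes. Indeed, suppose $R_\beta y=R_{\beta'}y'$ with $y,y'\in a^\perp$. Pairing with $e$ gives $b^\top y=b^\top y'$, and then $\beta y=\beta'y'$. So $b^\top y=0$ or $\beta=\beta'$. Hence $F$ is thick by (T2).

**Case 3: the disjunction is crossing, $n=3$, and some $C_i$ is nonsingular.** Suppose first that this matrix has inertia $(2,1)$, and label it $C_1$. Take $x_1\in Q_1$. On $(C_1x_1)^\perp$, the form $q_1$ is nonnegative and vanishes only on the line through $x_1$, where $q_2$ is negative. So $R_\beta$ is negative definite on this plane for small $\beta$. Proposition 4.6(b) applies.

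Otherwise the matrix has inertia $(1,2)$, and we label it $C_2$. For generic $x_2\in Q_2$, the restriction of $C_1$ to $(C_2x_2)^\perp$ is nonsingular. If it were not, the nonzero adjugate of $C_1$ would vanish on an arc of the conic of $C_2^{-1}$, which would give $C_1\parallel C_2$.

This restriction is negative at $x_2$. If it is indefinite, apply $(*)$ and Lemma 4.5(b). If it is negative definite, then $R_\beta$ is positive definite on this plane for small $\beta$. Proposition 4.6(b) then applies with the terms interchanged.

**Case 4: all other disjunctions.** Now the disjunction is not crossing, or $n=2$, or $n=3$ with both $C_i$ of rank two. Since (5) fails, $(c_1,c_2)\ne(0,0)$. Take $z$ and $\beta$ from Lemma 5.2 with $R$ nonsingular. Then $R$ is indefinite, and $z$ is a positive finite contact of term 2. If $n_-=1$, Proposition 4.6 applies with the terms interchanged. So assume $n_-\ge2$.

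We claim that there are a null vector $y$ and a negative asymptotic contact $x_1$ of term 1 with
$$c_2q_2(y)>0,\qquad x_1\perp Ry,\qquad C_1x_1\nparallel Ry.\tag{10}$$
By the implicit function theorem, the existence of such an $x_1$ persists under small changes of $\beta$ and of the null vector $y$.

Suppose the disjunction is not crossing. Take $x_1\in Q_1$. The hyperplane $(Rx_1)^\perp$ contains at least two null lines, so it contains a null $y$ with $Ry\nparallel C_1x_1$. Since $n\ge3$ and $C_2\nparallel R$, we can perturb $y$ in the null cone, moving $x_1$ with it, so that $q_2(y)\ne0$. As $y$ is a limit of positive vectors, Lemma 5.2 gives $c_2q_2(y)>0$.

In the crossing case, $n=3$ and $R$ has inertia $(1,2)$. Let $e$ span $\ker C_2$. The form $R$ is indefinite on $\operatorname{span}(z,e)$, so some $y=z+se$ is null, and $q_2(y)=q_2(z)$. Perturb $y$ in the null cone so that $Ry$ is outside the range of $C_1$. Then $(Ry)^\perp$ contains an asymptotic contact $x_1$ of term 1, and $C_1x_1\nparallel Ry$. We have $x_1\nparallel y$ because $q_1(y)=\beta q_2(y)\ne0$. Hence $x_1$ is negative. This proves (10).

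By Lemma 4.3(b), $R_{\beta'}y'$ is forced for all $\beta'$ near $\beta$ and all $y'$ near $y$ that are null for $R_{\beta'}$. It lies in $F$ because it is orthogonal to the finite contact $y'$. So $F$ contains open pieces of infinitely many distinct nonsingular quadric cones. It is thick by (T2), and (9) completes the proof. □

## 6 Approximation and Cross-Sections

For split disjunctions, the optimal LMI size is needed even for a rough approximation.

**Theorem 6.1.** *Let $\mathbb H$ be the hull of $\langle C,X\rangle\le-a_1\vee\langle C,X\rangle\ge a_2$ on $\mathbb S^n_+$, where $a_1,a_2>0$ and $C$ is indefinite of rank at least three. Let $\mathbb G\supset\mathbb H$ be a convex set of degree less than $\operatorname{rank}C$. Then for every $\epsilon>0$ there is $N\succeq0$ with*
$$\inf_{X\in\mathbb G\cap\mathbb S^n_+}\langle N,X\rangle<\epsilon\inf_{X\in\mathbb H}\langle N,X\rangle.$$

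*Proof.* Suppose not, and put $\delta=\epsilon\min\{a_1,a_2\}$. Then $(N,\delta)$ is valid for $\mathbb G\cap\mathbb S^n_+$ whenever $N\succeq\pm C$. This property survives restriction to the range of $C$, so we may assume that $C$ is nonsingular. Statement (6) and Lemma 4.4 use only the inclusion $\mathbb G\supset\mathbb H$.

Take a $C$-basis, define $A_1,A_2$ as in (7) with $R=C$, and let $N=A_1+A_2$. By (6), $(N',\delta)\in\mathbb G^\circ$ for some $N'\preceq N$. Validity for $\mathbb H$ gives $N'\succeq\pm\gamma C$, where $\gamma=\delta/\max\{a_1,a_2\}$. By polarization,
$$\gamma^2(x^\top Cx')^2\le(x^\top N'x)(x'^\top N'x')\quad\text{for all }x,x'.$$
Choose coordinates in which $N=I$ and $C$ is diagonal with entries $\pm1$, and take $x'=Cx$. This yields $\gamma^2N\preceq N'\preceq N$.

Now let $y\neq0$ be null for $C$, put $u=Cy$, and use bases containing $v_s^\pm$ as in Lemma 4.3. Then $N_s/s^2\to uu^\top$. So $N_s'/s^2$ accumulates at a positive multiple of $uu^\top$, and $u$ is forced. Every nonzero vector is admissible. By (T1) and Lemma 4.5, the degree of $\mathbb G$ is at least $\operatorname{rank}C$, a contradiction. □

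**Remark 6.2.** The relaxations in [14, Proposition 4.15 and Remark 4.6] have degree at most two. They therefore have no constant-factor guarantee for any of these splits, including the one in [14, Example 4.16]. ◇

**Corollary 6.3.** *Let $\mathbb V=\{X\succeq0:\langle E,X\rangle=1\}$ with $E\succeq0$. Consider a two-term disjunction on $\mathbb V$ in which each term contains a positive definite matrix, and let $\mathbb H_{\mathbb V}$ be its closed convex hull. The least degree of a convex set $\mathbb G$ with $\mathbb G\cap\mathbb V=\mathbb H_{\mathbb V}$ equals the value of $\kappa$ for*
$$\langle C_1-c_1E,X\rangle\ge0\ \vee\ \langle C_2-c_2E,X\rangle\ge0$$
*on $\mathbb S^n_+$. Theorem 2.3 gives this value whenever the latter disjunction satisfies Conditions 2.1 and 2.2.*

*Proof.* Let $\hat{\mathbb H}$ be the hull of the homogeneous disjunction. By (2), $\mathbb H_{\mathbb V}=\hat{\mathbb H}\cap\mathbb V$. So every exact cut for $\hat{\mathbb H}$ works on $\mathbb V$.

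Conversely, we may assume that $\mathbb G$ lies in the hyperplane $\langle E,X\rangle=1$. The closed cone over $\mathbb G$ is a double dual, so by the proof of Lemma 4.4 its degree is at most that of $\mathbb G$. Since $\mathbb G$ contains a positive definite matrix, this cone meets $\mathbb S^n_+$ in the closed cone over $\mathbb H_{\mathbb V}$, which is $\hat{\mathbb H}$. □

**Example 6.4.** Consider $X_{12}\le-a\vee X_{12}\ge a$ with $0<a<1/2$ and $n\ge3$. On $\mathbb S^n_+$, this disjunction has $\kappa=2$. On the cross-section $\operatorname{Tr}X=1$, the homogenized forms are $\mp x_1x_2-a\|x\|^2$. They are nonsingular, and their maximum takes both signs. So LMIs of size $n$ are necessary. ◇

## 7 Conclusion

Under Conditions 2.1 and 2.2, the LMI size needed to convexify a two-term disjunction on $\mathbb S^n_+$ is determined by the sign behavior of $\max\{q_1,q_2\}$ and by matrix ranks, with the single exceptional class (5). The lower bounds allow any finite number of inequalities and auxiliary variables. The corresponding question remains open for disjunctions with more terms and for cross-sections defined by several equations, such as the elliptope.
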